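\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,bottom=3cm]{geometry}

\newcommand{\DC}{\mathbb{DC}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\ltau}{\underline{\tau}}
\DeclareMathOperator{\Rank}{Rank}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Exa}[Thm]{Example}

\begin{document}

\title{Sharp Error Exponents for Truncated Rank Factorizations\\ of Dual Complex Matrices}
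\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dual complex matrix holds two complex matrices, such as a signal and its time derivative. Its truncated singular value decomposition (SVD) is known to be optimal in a norm whose values are dual numbers. In this paper, we measure the error of both parts by the real Frobenius norm, and allow the SVD to be replaced by any rank factorization. Consider matrices of norm at most one and rank at most $r$ which lie within $\delta\le1$ of the matrices of rank at most $k$. For $2k\le s+1\le r$, we show that the worst-case error of the best $s$-term truncation is $\delta^{1-2k/(s+1)}$, up to a factor between $1/\sqrt{s+1}$ and $2\sqrt{r/(s+1)}$. Thus, in no real norm can $r-1$ of the $r$ terms be guaranteed to match the best rank one approximation up to a constant. The quantity behind this exponent is a geometric mean of $s+1$ singular values. We also prove that exactly $2k$ terms beyond the rank are needed before a truncation of fixed length can always match the best rank $k$ error, up to a factor depending on the size. The extremal matrices are rank deficient. For open sets of matrices, we obtain a lower bound on approximating at two ranks with one expansion.

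\medskip
\noindent\textbf{Key words.} Dual complex matrix, low rank approximation, rank factorization, Eckart-Young theorem, lower bound.
\end{abstract}

\section{Introduction}

Dual numbers go back to Clifford \cite{Cl73}. Matrices $A=A_{st}+A_\I\epsilon$, where $A_{st}$ and $A_\I$ are complex and $\epsilon^2=0$, have more recently entered data analysis. The two parts may be two images \cite{QACLL22}, or a brain signal and its time derivative \cite{WDW23}.

Principal Component Analysis (PCA) rests on the following fact. A complex matrix of rank $r$ is a sum of $r$ rank one terms such that, for each $k$, the first $k$ terms form a best rank $k$ approximation. Qi, Alexander, Chen, Ling and Luo \cite[Theorem 7.1]{QACLL22} proved that the SVD of a dual complex matrix has the same property. Their Frobenius norm takes values in the lexicographically ordered dual numbers. For an error $E$ with $E_{st}\ne O$, it equals
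$$\|E_{st}\|_F+\frac{{\rm Re}\,{\rm tr}(E_{st}^*E_\I)}{\|E_{st}\|_F}\,\epsilon,$$
which does not bound $E_\I$. When both parts are data, one would like to control the real number
$$\|E\|=\sqrt{\|E_{st}\|_F^2+\|E_\I\|_F^2}.$$

Wei, Ding and Wei \cite{WDW23} addressed the infinitesimal error by a quasi-metric, in which the standard error is minimized first and the infinitesimal error second. See also \cite{CZ24}, and \cite{WZL24} for randomized methods. Hoyos and Kileel \cite{HK26} characterized the $*$-algebras with inner product over which truncated SVDs are exactly optimal. The dual complex numbers are not among them. These results leave room for a factorization which is optimal in $\|\cdot\|$ up to a constant, possibly after keeping more than $k$ terms. For ordinary matrices, strong rank revealing QR is of this kind \cite{GE96}. For dual matrices, rank decompositions and pivoted QR decompositions are available \cite{WCL22, XWWX24}. We show that no rank factorization of dual complex matrices has such a guarantee, and we find the bound that holds instead.

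In the next section, we define the distance $d_k(A)$ from $A$ to the matrices of rank at most $k$, and the least error $\tau_s(A)$ obtainable by keeping $s$ terms of a rank factorization of $A$. In Section 3, we give a normal form adapted to the real norm.

In Section 4, we prove that every dual complex matrix of rank $r$ satisfies
$$\tau_s(A)\le\sqrt{2r}\,(\sigma_1\sigma_2\cdots\sigma_{s+1})^{1/(s+1)},$$
where the $\sigma_j$ are the singular values of the complex matrix $(A_{st},A_\I)$. In Section 5, we construct matrices of rank $s+1$ which show that the geometric mean is necessary, for arbitrary prescribed positive limits of $\sigma_1,\dots,\sigma_{s+1}$. This gives the exact exponent $1-2k/(s+1)$ for $2k\le s+1\le r$.

In Section 6, we allow $p$ more terms than the rank. We show that a truncation of fixed length can always match $d_k(A)$, up to a factor depending on the size, if and only if $p\ge2k$. For $0<p<2k$, we bound the exponent from both sides but do not determine it. Our extremal matrices are rank deficient, and for matrices of full rank $2k$ terms always match $d_k(A)$. However, we show that there are open sets of matrices for which no expansion, of any length, is nearly optimal at two prescribed ranks. Two small examples are given in Section 7.

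Vectors are printed in bold, and $\e_j$ is the $j$th coordinate vector. We write $\Rank$ for the rank of a dual complex matrix and $\rank$ for that of a complex matrix. From now on, the Frobenius norm $\|\cdot\|_F$ and the Euclidean or spectral norm $\|\cdot\|_2$ are applied only to complex arrays.

\section{Truncation Errors of Dual Complex Matrices}

\subsection{Ranks}

Let $\DC=\{a+b\epsilon: a,b\in\CC\}$, where $\epsilon^2=0$ and $\epsilon$ commutes with complex numbers. Conjugation fixes $\epsilon$. By \cite[Theorem 5.2]{QACLL22}, each $A\in\DC^{m\times n}$ can be written as $V\Sigma U^*$, where $U$ and $V$ are unitary dual complex matrices and $\Sigma$ is diagonal. The number of nonzero entries of $\Sigma$ is $\Rank(A)$. By \cite[Theorem 6.4 and Corollary 6.7]{QACLL22},
$$\Rank(AB)\le\min\{\Rank(A),\Rank(B)\},\qquad \Rank(A+B)\le\Rank(A)+\Rank(B).$$
Hence $\Rank(A)\le q$ if and only if
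\begin{equation}\label{expansion}
A=\sum_{j=1}^q\vx_j\vy_j^*
\end{equation}
for some $\vx_j\in\DC^m$ and $\vy_j\in\DC^n$. We call (\ref{expansion}) an \emph{expansion} of length $q$, and allow zero terms in it. If $q=\Rank(A)$, we call it a \emph{rank factorization}. No orthogonality is required.

We use the complex representation of \cite{WDW23} and its rank,
$$\R(A)=\begin{bmatrix}A_{st}&O\\ A_\I&A_{st}\end{bmatrix},\qquad \rho(A)=\rank\R(A).$$
The map $\R$ preserves sums and products. Thus $\rho$ is unchanged under multiplication by invertible matrices, and
\begin{equation}\label{rho}
\rank A_\I\le\rho(A)\le2\Rank(A).
\end{equation}
An upper bound on $\rho$ is preserved under limits.

\subsection{The Real Norm}

For $A\in\DC^{m\times n}$, let $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ be the singular values of $(A_{st},A_\I)\in\CC^{m\times2n}$, continued by zeros. They are real numbers, and differ from the diagonal entries of $\Sigma$. Define
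$$\|A\|=\|(A_{st},A_\I)\|_F,\qquad d_k(A)=\inf\{\|A-L\|:\Rank(L)\le k\}.$$
This norm is called the $F^R$-norm in \cite{CZ24}. The function $d_k$ is continuous.

\begin{Prop}\label{dist}
Suppose that $A\in\DC^{m\times n}$. Then $d_k(A)^2\ge\sum_{j>2k}\sigma_j(A)^2$, with equality if $A_{st}=O$.
\end{Prop}
\begin{proof}
If $L=XY$ and $X$ has $k$ columns, then the columns of $(L_{st},L_\I)$ lie in the range of $(X_{st},X_\I)$. This range has dimension at most $2k$, so the inequality follows from the classical Eckart-Young theorem. Conversely, a complex matrix of rank at most $2k$ has the form $X_1Y_1+X_2Y_2$, where $X_1$ and $X_2$ have $k$ columns. Letting $t\to0$ in
$$(tX_2+X_1\epsilon)(Y_1+t^{-1}Y_2\epsilon)=tX_2Y_1+(X_1Y_1+X_2Y_2)\epsilon,$$
we obtain equality when $A_{st}=O$.
\end{proof}

The last limit is the familiar border rank phenomenon for tensors \cite{DL08}.

\subsection{Truncation Errors}

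Suppose that $\Rank(A)=r$, and that $s,p\ge0$ are integers. Define
$$\tau_{s,p}(A)=\inf\left\{\Big\|\sum_{s<j\le r+p}\vx_j\vy_j^*\Big\| : A=\sum_{j=1}^{r+p}\vx_j\vy_j^*\right\},\qquad \tau_s(A)=\tau_{s,0}(A).$$
Here $s$ terms are kept, and $p$ extra terms are allowed in the expansion. In particular, $\tau_s(A)$ is a lower bound for the $s$-term error of every rank factorization, including the SVD.

For $s\le r+p$, we also define
$$\ltau_{s,p}(A)=\inf\{\|E\| : \rho(A-E)\le2s,\ \rho(E)\le2(r+p-s)\}.$$
The constraint set is closed and nonempty, so this infimum is attained. By (\ref{rho}), $\ltau_{s,p}(A)\le\tau_{s,p}(A)$. We prove our lower bounds for $\ltau_{s,p}$.

\section{A Normal Form of Dual Complex Matrices}

Let $Y\in\DC^{r\times n}$, and let $\Theta\in\CC^{r\times r}$ be invertible. We call $(Y,\Theta)$ an \emph{orthonormal pair} if
$$\Omega(Y,\Theta)=\begin{bmatrix}Y_{st}&Y_\I\\ O&\Theta^{-1}Y_{st}\end{bmatrix}$$
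has orthonormal rows. Suppose that this is the case, and that
\begin{equation}\label{normal}
A=(G+H\Theta^{-1}\epsilon)Y,\qquad G,H\in\CC^{m\times r}.
\end{equation}
Then $(A_{st},A_\I)=(G,H)\,\Omega(Y,\Theta)$. Hence the $\sigma_j(A)$ are the singular values of $(G,H)$, and
\begin{equation}\label{pyth}
\|A\|^2=\|G\|_F^2+\|H\|_F^2.
\end{equation}

\begin{Prop}\label{nf}
Suppose that $\Rank(A)=r\ge1$. Then $A$ has the form (\ref{normal}), where $(Y,\Theta)$ is an orthonormal pair and $\Theta$ is diagonal.
\end{Prop}
\begin{proof}
By the SVD, $A$ is a left multiple of an $r\times n$ matrix $S+K_0\epsilon$, where $S$ and $K_0$ are complex and $SS^*=I$. Put $K=K_0(I-S^*S)$. Then
$$S+K_0\epsilon=(I+K_0S^*\epsilon)(S+K\epsilon),\qquad KS^*=O.$$
After multiplying $S$ and $K$ on the left by one complex unitary matrix, we may assume that $KK^*$ is diagonal. Let $\Theta=(I+KK^*)^{-1/2}$ and $Y=\Theta(S+K\epsilon)$. Then
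$$\Omega(Y,\Theta)=\begin{bmatrix}\Theta S&\Theta K\\ O&S\end{bmatrix}$$
has orthonormal rows, and $A=XY$ for some $X\in\DC^{m\times r}$. Take $G=X_{st}$ and $H=X_\I\Theta$.
\end{proof}

\begin{Cor}\label{pad}
Suppose that $\Rank(A)=r$ and $A=B+E$, where $\Rank(B)\le c$ and $\Rank(E)\le r-c$ for an integer $c\le s$. Then $\tau_s(A)\le\|E\|$.
\end{Cor}
\begin{proof}
If $E\ne O$, write it as in Proposition \ref{nf}, and expand the product by the rows of $Y$. Deleting terms of this expansion amounts to replacing columns of $G$ and $H$ by zero. By (\ref{pyth}), this does not increase the norm. Now list an expansion of $B$ of length $c$, followed by that of $E$.
\end{proof}

\section{An Upper Bound for Rank Factorizations}

For a complex matrix $M$, let $\vol(M)=\sqrt{\det(M^*M)}$. A matrix with no columns has volume $1$. We will use an inequality of Schur \cite[Section 5.5]{HJ91}: if $K$ is positive semidefinite with unit diagonal, then the entrywise product satisfies $\|K\circ Z\|_2\le\|Z\|_2$.

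We first prove a lemma on complex matrices. Its construction is an incremental SVD \cite{Br06} with a varying threshold. Related threshold and determinant arguments appear in online PCA \cite{KL15}, online row sampling \cite{CMP16} and greedy approximation \cite{DPW13}.

\begin{Lem}\label{select}
Suppose that $G\in\CC^{m\times r}$, $\Theta\in\CC^{r\times r}$ is invertible, and $\eta>0$. Then there is an orthogonal projector $P$, of some rank $a$, such that $F=\Theta P\Theta^{-1}$ satisfies
$$\|G(I-F)\|_F^2\le r\eta^2,\qquad \vol(GW)\ge\eta^a,$$
where the columns of $W$ form an orthonormal basis of the range of $F$.
\end{Lem}
\begin{proof}
Let $\Theta=U_1\Delta U_2^*$ be an SVD. If $P_0$ works for $GU_1$ and $\Delta$, then $U_2P_0U_2^*$ works for $G$ and $\Theta$. So we may assume that $\Theta=\diag(\theta_1,\dots,\theta_r)$ with $\theta_1\ge\cdots\ge\theta_r>0$. Put $\hat G=G\Theta$.

Start with $\X_0=\{\mathbf 0\}$. For $i=1,\dots,r$, let $\X_i'=\X_{i-1}\oplus\CC\e_i$, and let $\vw_i$ minimize $\|\hat G\vw\|_2$ over the unit vectors of $\X_i'$.
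\begin{itemize}
\item If $\|\hat G\vw_i\|_2>\theta_i\eta$, call $i$ \emph{accepted}, and set $\X_i=\X_i'$ and $\vz_i=\mathbf 0$.
\item Otherwise, set $\X_i=\X_i'\cap\vw_i^\perp$ and $\vz_i=\vw_i$.
\end{itemize}
By induction, we have the orthogonal decomposition
\begin{equation}\label{split}
{\rm span}\{\e_1,\dots,\e_i\}=\X_i\oplus\CC\vz_1\oplus\cdots\oplus\CC\vz_i.
\end{equation}
Let $i_1<\cdots<i_a$ be the accepted indices, and let $P$ be the orthogonal projector onto $\X_r$. Then $P$ has rank $a$, the matrix $Z=(\vz_1,\dots,\vz_r)$ is upper triangular, and $ZZ^*=I-P$. Thus
$$G(I-F)=\hat GZZ^*\Theta^{-1}=(\hat GZ\Theta^{-1})(\Theta^{-1}Z\Theta)^*.$$
Each column of $\hat GZ\Theta^{-1}$ has norm at most $\eta$. Since $Z$ is upper triangular, $\Theta^{-1}Z\Theta=K\circ Z$, where $K_{ij}=\min\{\theta_i^2,\theta_j^2\}/(\theta_i\theta_j)$. This $K$ is the Gram matrix of the normalized indicator functions of the intervals $[0,\theta_i^2]$. By Schur's inequality, $\|\Theta^{-1}Z\Theta\|_2\le1$. The first assertion follows.

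For a subspace $\X$, let $v(\X)$ be the square root of the determinant of the compression of $\hat G^*\hat G$ to $\X$. The compression to $\X_i'$ has smallest eigenvalue $\|\hat G\vw_i\|_2^2$, with eigenvector $\vw_i$. By Cauchy interlacing, the product of its other eigenvalues is at least $v(\X_{i-1})^2$. Hence $v(\X_i)\ge\theta_i\eta\,v(\X_{i-1})$ if $i$ is accepted, and $v(\X_i)\ge v(\X_{i-1})$ otherwise. If the columns of $W_0$ form an orthonormal basis of $\X_r$, we obtain
$$\vol(G\Theta W_0)\ge\eta^a\theta_{i_1}\cdots\theta_{i_a}.$$

The space $\X_{i_j-1}$ has dimension $j-1$. By (\ref{split}), a vector $\vx\in\X_r$ orthogonal to it has its first $i_j-1$ coordinates equal to zero, so that $\|\Theta\vx\|_2\le\theta_{i_j}\|\vx\|_2$. By the minimax principle, the $j$th singular value of $\Theta W_0$ is at most $\theta_{i_j}$. Finally, $\Theta W_0=WC$ for a square matrix $C$, and
$$\vol(GW)=\frac{\vol(G\Theta W_0)}{|\det C|}=\frac{\vol(G\Theta W_0)}{\vol(\Theta W_0)}\ge\eta^a.$$
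This proves the second assertion.
\end{proof}

We apply this lemma once to each part of the normal form. Each application acts on the other part by an orthogonal projector, so the two errors do not multiply.

\begin{Thm}\label{upper}
Suppose that $A\in\DC^{m\times n}$ has rank $r$, and $0\le p\le s$. Then
$$\tau_{s,p}(A)\le\sqrt{2r}\,\big(\sigma_{p+1}(A)\cdots\sigma_{s+1}(A)\big)^{1/(s+1-p)}.$$
\end{Thm}
\begin{proof}
First let $p=0$. We may assume that $s<r$. Write $\sigma_j=\sigma_j(A)$, and take any $\eta>(\sigma_1\cdots\sigma_{s+1})^{1/(s+1)}$. Since the $\sigma_j$ are nonincreasing,
\begin{equation}\label{budget}
\sigma_1\cdots\sigma_c<\eta^c\quad\mbox{for all } c\ge s+1.
\end{equation}

Write $A$ in the form (\ref{normal}), and apply Lemma \ref{select} to $G$, $\Theta$ and $\eta$. We obtain $P$, $F$, $W$ and $a$. As $\eta^a\le\vol(GW)\le\sigma_1\cdots\sigma_a$, we have $a\le s<r$. Let $\Pi$ be the orthogonal projector onto the range of $GW$, which is also the range of $GF$. Choose $C\in\CC^{r\times r}$ with $\Pi H=GFC$, and put
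$$B_1=(G+H\Theta^{-1}\epsilon)\,F\,\big(I+C\Theta^{-1}(I-F)\epsilon\big)Y.$$
Then $\Rank(B_1)\le a$. Using $\Theta^{-1}F=P\Theta^{-1}$, we get
$$A-B_1=\big(G(I-F)+(I-\Pi)H(I-P)\Theta^{-1}\epsilon\big)Y.$$

Let $R_1,R_2\in\CC^{(r-a)\times r}$ have orthonormal rows which span the row spaces of $I-F$ and $I-P$, respectively. Since $(I-F)\Theta=\Theta(I-P)$, there is an invertible $\Theta_1$ with $R_1\Theta=\Theta_1R_2$. Set
$$G_1=G(I-F)R_1^*,\qquad H_1=(I-\Pi)HR_2^*,\qquad Y_1=R_1Y.$$
Then $\Omega(Y_1,\Theta_1)=\diag(R_1,R_2)\,\Omega(Y,\Theta)$, so $(Y_1,\Theta_1)$ is an orthonormal pair. Moreover,
$$A-B_1=(G_1+H_1\Theta_1^{-1}\epsilon)Y_1,\qquad\|G_1\|_F^2\le r\eta^2.$$

Now apply Lemma \ref{select} to $H_1$, $\Theta_1^{-1}$ and $\eta$. We obtain an orthogonal projector $P_1$ of rank $b$, the matrix $F_1=\Theta_1^{-1}P_1\Theta_1$, and a matrix $W_1$ with $b$ orthonormal columns, such that $\|H_1(I-F_1)\|_F^2\le r\eta^2$ and $\vol(H_1W_1)\ge\eta^b$. Let
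$$E=(G_1+H_1\Theta_1^{-1}\epsilon)(I-P_1)Y_1=\big(G_1(I-P_1)+H_1(I-F_1)\Theta_1^{-1}\epsilon\big)Y_1.$$
Then $\Rank(E)\le r-a-b$ and $\Rank(A-E)\le a+b$. By (\ref{pyth}), $\|E\|^2\le2r\eta^2$.

The matrix $\diag(W,R_2^*W_1)$ has $a+b$ orthonormal columns. Multiplying $(G,H)$ by it, we find
$$\sigma_1\cdots\sigma_{a+b}\ge\vol\big((GW,\,HR_2^*W_1)\big)=\vol(GW)\vol\big((I-\Pi)HR_2^*W_1\big)\ge\eta^{a+b}.$$
By (\ref{budget}), $a+b\le s$. Corollary \ref{pad} gives $\tau_s(A)\le\sqrt{2r}\,\eta$. Letting $\eta$ decrease proves the case $p=0$.

In general, let the columns of $U$ be the first $\min\{p,m\}$ left singular vectors of $(A_{st},A_\I)$, and put $A'=(I-UU^*)A$. Then $\Rank(A-A')\le p$, $\Rank(A')\le r$, and $\sigma_j(A')=\sigma_{p+j}(A)$. Listing $p$ terms for $A-A'$ first, we get $\tau_{s,p}(A)\le\tau_{s-p}(A')$. The case $p=0$, applied to $A'$, finishes the proof.
\end{proof}

The factor $\sqrt{2r}$ is asymptotically optimal for fixed $s$. Indeed, the $2r\times r$ matrix with blocks $I$ and $I\epsilon$ has rank $r$ and $\sigma_1=\cdots=\sigma_{2r}=1$. For it, $\tau_{s,p}\ge d_s\ge\sqrt{2r-2s}$ when $s\le r$, by Proposition \ref{dist}.

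There are two elementary situations in which $d_k(A)$ itself can be matched.

\begin{Prop}\label{easy}
Suppose that $A\in\DC^{m\times n}$. Then,
\begin{itemize}
\item[(i)] $\tau_{k,2k}(A)=d_k(A)$ for each $k$;
\item[(ii)] $A$ has an expansion of length $\min\{m,n\}$ such that, for every $k$, keeping its first $2k$ terms (or all of them, if there are fewer) gives an error of at most $d_k(A)$. In particular, $\tau_{2k}(A)\le d_k(A)$ if $\Rank(A)=\min\{m,n\}$.
\end{itemize}
\end{Prop}
\begin{proof}
(i) If $\Rank(L)\le k$, list $k$ terms for $L$ and then $\Rank(A)+k$ terms for $A-L$. This gives $\tau_{k,2k}(A)\le d_k(A)$. The reverse inequality holds by definition.

(ii) By transposing, we may assume that $m\le n$. Let $\vu_1,\dots,\vu_m$ be the left singular vectors of $(A_{st},A_\I)$. In the expansion $A=\sum_j\vu_j(\vu_j^*A)$, the squared error after $2k$ terms is $\sum_{j>2k}\sigma_j(A)^2$. Apply Proposition \ref{dist}.
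\end{proof}

\section{A Sharp Lower Bound for Rank Factorizations}

Let $\Theta\in\CC^{r\times r}$ be invertible. Our examples are built from
\begin{equation}\label{J}
N=\begin{bmatrix}O&\Theta\\ O&O\end{bmatrix},\qquad
J=N+I\epsilon=\begin{bmatrix}I\\ \Theta^{-1}\epsilon\end{bmatrix}\begin{bmatrix}I\epsilon&\Theta\end{bmatrix}.
\end{equation}
By this factorization and (\ref{rho}), $\Rank(J)=r$ and $\rho(J)=2r$. The next lemma turns a splitting of $J$ into a complex matrix which commutes with $N$ up to low rank. The rank count in its proof is classical; see \cite{MS74} for inequalities of this type.

\begin{Lem}\label{comm}
Suppose that $J=B+E$, where $\rho(B)\le2s$ and $\rho(E)\le2(r+p-s)$. Then $Q=E_\I$ satisfies
$$\rank(I-Q)\le2s,\qquad\rank(QN-NQ)\le2p.$$
\end{Lem}
\begin{proof}
The first inequality follows from (\ref{rho}), as $B_\I=I-Q$. Take full rank factorizations $\R(B)=X_1Y_1$ and $\R(E)=X_2Y_2$, and put
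$$X=(X_1,X_2),\qquad Y=\begin{bmatrix}Y_1\\ Y_2\end{bmatrix}.$$
Then $XY=\R(J)$ has rank $2r$, and the inner dimension is at most $2(r+p)$. By Sylvester's inequality, $\rank X+\rank Y\le4r+2p$.

Let $J'=N-I\epsilon$, so that $JJ'=J'J=O$. The range of $\R(J')$ lies in $\ker\R(J)$. The matrix $\R(E)$ vanishes on $\ker Y$, which is a subspace of $\ker\R(J)$ of codimension $\rank Y-2r$. Hence $\rho(EJ')\le\rank Y-2r$. The same argument with left kernels gives $\rho(J'E)\le\rank X-2r$. Thus $\rho(EJ')+\rho(J'E)\le2p$. The infinitesimal parts of $EJ'$ and $J'E$ are $QN-E_{st}$ and $NQ-E_{st}$. By (\ref{rho}), their difference has rank at most $2p$.
\end{proof}

We now show that the geometric mean in Theorem \ref{upper} is needed when $p=0$. The triangular matrix $T$ below is a special case of a theorem of Horn \cite{Ho54}, and is known from the geometric mean decomposition \cite{JHL05}.

\begin{Thm}\label{lower}
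Suppose that $r=s+1$ and $\alpha_1\ge\cdots\ge\alpha_r>0$. Then there are matrices $A(t)\in\DC^{2r\times2r}$ of rank $r$, for $0<t<1$, with the following properties.
\begin{itemize}
\item[(i)] As $t\to0$, $A(t)$ converges to a matrix $A(0)$ with zero standard part, whose nonzero values $\sigma_j(A(0))$ are $\alpha_1,\dots,\alpha_r$.
\item[(ii)] $\displaystyle\liminf_{t\to0}\,\ltau_{s,0}(A(t))\ge(\alpha_1\cdots\alpha_r)^{1/r}$.
\end{itemize}
\end{Thm}
\begin{proof}
Let $\eta=(\alpha_1\cdots\alpha_r)^{1/r}$. The product of $\diag(\alpha_1,\dots,\alpha_r)$ and the cyclic shift matrix has singular values $\alpha_j$, and its $r$th power is $\eta^rI$. Let $T$ be an upper triangular Schur form of this product. Then $T$ has singular values $\alpha_j$, and $|T_{jj}|=\eta$ for all $j$. Define
\begin{equation}\label{At}
\Theta=\diag(t^2,t^4,\dots,t^{2r}),\qquad M=\diag(T,tI),\qquad A(t)=MJ=\begin{bmatrix}T\epsilon&T\Theta\\ O&tI\epsilon\end{bmatrix}.
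\end{equation}
Then $A(t)$ has rank $r$, and (i) holds with $A(0)=\diag(T,O)\epsilon$.

Suppose that $\ltau_{s,0}(A(t))\le c$ along a sequence $t\to0$. We must show that $c\ge\eta$. For each such $t$, write $A(t)=B+E$ with $\rho(B)\le2s$, $\rho(E)\le2(r-s)$ and $\|E\|\le c$. Apply Lemma \ref{comm} to $J=M^{-1}B+M^{-1}E$. The matrix $Q=M^{-1}E_\I$ commutes with $N$, and it has the eigenvalue $1$ because $2s<2r$. Comparing blocks in $QN=NQ$ gives
$$Q=\begin{bmatrix}Q_1&Q_2\\ O&\Theta^{-1}Q_1\Theta\end{bmatrix}.$$
Hence $Q_1$ has the eigenvalue $1$. From $\|MQ\|_F\le c$, we get
$$\|TQ_1\|_F\le c,\qquad\|t\,\Theta^{-1}Q_1\Theta\|_F\le c.$$
The first inequality shows that $Q_1$ stays bounded. The second gives $|(Q_1)_{ij}|\le ct^{2(i-j)-1}\le ct$ for $i>j$. Therefore, along a subsequence, $Q_1$ converges to an upper triangular matrix $Q_0$ with the eigenvalue $1$. Some diagonal entry of $Q_0$ equals $1$, and the corresponding diagonal entry of $TQ_0$ has modulus $\eta$. Thus $c\ge\|TQ_0\|_F\ge\eta$.
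\end{proof}

Together, Theorems \ref{upper} and \ref{lower} give our main result.

\begin{Thm}\label{main}
Suppose that $k\ge1$, $2k\le s+1\le r$ and $0<\delta\le1$. Let $\omega$ be the supremum of $\tau_s(A)$ over the dual complex matrices $A$, of any size, with $\Rank(A)\le r$, $\|A\|\le1$ and $d_k(A)\le\delta$. Then
$$\frac1{\sqrt{s+1}}\;\delta^{1-\frac{2k}{s+1}}\ \le\ \omega\ \le\ 2\sqrt{\frac r{s+1}}\;\delta^{1-\frac{2k}{s+1}}.$$
The lower bound already holds for square matrices of order $2s+2$ and rank $s+1$.
\end{Thm}
\begin{proof}
Put $q=s+1$ and $\beta=1-2k/q$. For an admissible $A$, we have $\sum_{j\le2k}\sigma_j(A)^2\le1$, and $\sum_{j>2k}\sigma_j(A)^2\le\delta^2$ by Proposition \ref{dist}. Apply the arithmetic-geometric mean inequality to the first $2k$ and the next $q-2k$ values. With $0^0=1$, this gives
$$\big(\sigma_1(A)\cdots\sigma_q(A)\big)^{1/q}\le\big((1-\beta)q\big)^{-(1-\beta)/2}(\beta q)^{-\beta/2}\delta^\beta\le\sqrt{2/q}\;\delta^\beta,$$
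since $\beta^\beta(1-\beta)^{1-\beta}\ge1/2$. The upper bound follows from Theorem \ref{upper}.

For the lower bound, fix $0<\lambda<1$. In Theorem \ref{lower}, take $\alpha_j=\lambda/\sqrt q$ for $j\le2k$, and $\alpha_j=\lambda\delta/\sqrt q$ for $2k<j\le q$. Then $\|A(0)\|<1$, and $d_k(A(0))<\delta$ by Proposition \ref{dist}. By continuity, $A(t)$ is admissible for small $t$. Hence $\omega\ge\lambda\delta^\beta/\sqrt q$. Let $\lambda\to1$.
\end{proof}

In this range of parameters, a guarantee $\tau_s(A)\le C\delta$ therefore requires
$$(s+1)\log\big(C\sqrt{s+1}\big)\ge2k\log(1/\delta).$$
Conversely, $s+1\ge2k\log_2(1/\delta)$ is sufficient with $C=4\sqrt{r/(s+1)}$. So the number of terms to be kept depends on the accuracy, and not only on $k$.

\begin{Cor}\label{nogo}
Suppose that $r\ge2$ and $C>0$, and let $\nu$ be any real valued norm on the vector space $\DC^{2r\times2r}$. Then there are matrices $A$ and $L$, with $\Rank(A)=r$ and $\Rank(L)\le1$, such that every rank factorization of $A$ satisfies
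$$\nu\Big(A-\sum_{j=1}^{r-1}\vx_j\vy_j^*\Big)>C\,\nu(A-L).$$
\end{Cor}
\begin{proof}
Take $k=1$ and $s=r-1$ in Theorem \ref{main}, and let $\delta\to0$. The ratio of the lower bound to $\delta$ is unbounded, and $\nu$ is equivalent to $\|\cdot\|$.
\end{proof}

\section{Expansions with Extra Terms}

By Proposition \ref{easy}(i), $2k$ extra terms remove the obstruction. We now show that $2k-1$ do not. In this section, $n=2r$ and
$$N(t)=\sum_{j=1}^rt^{2j}\,\e_j\e_{n+1-j}^\top,\qquad0<t<1.$$
This matrix has the form of $N$ in (\ref{J}). For $Q\in\CC^{n\times n}$, let $c_j(Q)$ be the rank of its lower left $(n-j)\times j$ block, and let $c_0(Q)=0$.

\begin{Lem}\label{corner}
Suppose that, along a sequence $t\to0$, we have $Q(t)\to Q$ and $\rank\big(Q(t)N(t)-N(t)Q(t)\big)\le2p$. Then $c_j(Q)+c_{n-j}(Q)\le2p$ for $1\le j<n$.
\end{Lem}
\begin{proof}
By symmetry, assume that $j\le r$. Partition the rows and columns into groups of sizes $j$, $n-2j$ and $j$. The middle group may be empty. The only nonzero blocks of $N(t)$ are $N_{13}$ and $N_{22}$, with $\|N_{13}^{-1}\|_2=t^{-2j}$ and $\|N_{22}\|_2\le t^{2j+2}$. In terms of the blocks of $Q(t)$, the commutator is
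$$\begin{bmatrix}
-N_{13}Q_{31}&Q_{12}N_{22}-N_{13}Q_{32}&Q_{11}N_{13}-N_{13}Q_{33}\\
-N_{22}Q_{21}&Q_{22}N_{22}-N_{22}Q_{22}&Q_{21}N_{13}-N_{22}Q_{23}\\
O&Q_{32}N_{22}&Q_{31}N_{13}
\end{bmatrix}.$$
Let $\lambda=t^{2j+1}$. Multiply on the left by $\diag(\lambda N_{13}^{-1},I,I)$, and on the right by $\diag(\lambda^{-1}I,\lambda^{-1}I,N_{13}^{-1})$. The rank is unchanged, and the result is
$$\begin{bmatrix}-Q_{31}&-Q_{32}&O\\ O&O&Q_{21}\\ O&O&Q_{31}\end{bmatrix}+\mathcal O(t).$$
Its limit has rank $c_{n-j}(Q)+c_j(Q)$, which is therefore at most $2p$.
\end{proof}

\begin{Thm}\label{extra}
Suppose that $0<\delta<1$, and that the integers $k\ge1$, $h\ge2$, $s\ge0$ and $p$ satisfy
\begin{equation}\label{cond}
0\le p<2k,\qquad 2s<2k+(h-1)(2k-p).
\end{equation}
Then there is $A\in\DC^{2hk\times2hk}$ of rank $hk$, with $\|A\|<1$ and $d_k(A)<\delta$, such that
$$\tau_{s,p}(A)\ge\ltau_{s,p}(A)>\frac{\delta^{1-1/h}}{3h\sqrt{2hk}}.$$
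\end{Thm}
\begin{proof}
Let $r=hk$, $n=2r$ and $\xi=\delta^{1/h}$. Divide the coordinates of $\CC^n$ into $h$ consecutive blocks of size $2k$. For $0\le i<h$, let $K_i\in\CC^{n\times2k}$ consist of $i$ zero blocks followed by $h-i$ identity blocks. Let $D=\diag(I,\xi I,\dots,\xi^{h-1}I)$, and let $\Pi$ be the orthogonal projector onto the range of $DK_0$. Define
$$M=\Pi+\delta(I-\Pi),\qquad A(t)=(N(t)+I\epsilon)M.$$
Then $A(t)$ has rank $r$ and converges to $M\epsilon$ as $t\to0$. We have $\|M\epsilon\|<\sqrt n$, and $d_k(M\epsilon)=\delta\sqrt{n-2k}$ by Proposition \ref{dist}. We claim that
$$\ltau_{s,p}(A(t))>c:=\frac{\xi^{h-1}}{3h}$$
for all small $t$. The theorem then follows with $A=A(t)/\sqrt n$.

Suppose that the claim fails along a sequence $t\to0$, with minimizers $E(t)$. The matrices $Q(t)=E(t)_\I M^{-1}$ are bounded, so we may assume that they converge to some $Q$. By Lemmas \ref{comm} and \ref{corner},
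\begin{equation}\label{limitQ}
\|QM\|_F\le c,\qquad\rank(I-Q)\le2s,\qquad\sum_{i=1}^{h-1}c_{2ki}(Q)\le(h-1)p.
\end{equation}
For the last inequality, we have paired $i$ with $h-i$.

Put $\hat Q=D^{-1}QD$. Then $\rank(I-\hat Q)\le2s$, and $c_j(\hat Q)=c_j(Q)$ for all $j$. The $(i,l)$ block of $\hat Q$ is $\xi^{l-i}$ times that of $Q$, and $\|Q\|_F\le c/\delta$. Hence the strictly upper block triangular part of $\hat Q$ has Frobenius norm at most $\xi c/\delta=1/(3h)$. Since $MDK_0=DK_0$ and $\|DK_0\|_2\le\sqrt h$, we also have
$$\|\hat QK_0\|_2=\|D^{-1}QMDK_0\|_2\le\xi^{1-h}c\sqrt h=\frac{\sqrt h}{3h}.$$

For $0\le i<h$, let $\mathcal S_i$ be the space of all $\vy\in\CC^{2k}$ such that the last $h-i$ blocks of $\hat Q(K_0-K_i)\vy$ vanish. This condition involves only the lower left corner of $\hat Q$ with $2ki$ columns. Thus $\dim\mathcal S_i\ge2k-c_{2ki}(Q)$. Let $\vy\in\mathcal S_i$. The last $h-i$ blocks of $\hat QK_i\vy$ agree with those of $\hat QK_0\vy$. Its first $i$ blocks involve only the strictly upper block triangular part of $\hat Q$, and $\|K_i\vy\|_2\le\sqrt h\,\|\vy\|_2$. Therefore,
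\begin{equation}\label{small}
\|\hat QK_i\vy\|_2\le\frac{\sqrt{2h}}{3h}\,\|\vy\|_2.
\end{equation}

Let $\mathcal S$ be the space of all $\vw=\sum_{i=0}^{h-1}K_i\vy_i$ with $\vy_i\in\mathcal S_i$. If $\vw_1,\dots,\vw_h$ are the blocks of $\vw$, and $\vw_0=\mathbf 0$, then $\vy_i=\vw_{i+1}-\vw_i$. So the sum is direct, and $\sum_i\|\vy_i\|_2\le2\sqrt h\,\|\vw\|_2$. By (\ref{small}),
$$\|\hat Q\vw\|_2\le\frac{2\sqrt2}3\,\|\vw\|_2\qquad\mbox{for all }\vw\in\mathcal S.$$
As $2\sqrt2<3$, the matrix $I-\hat Q$ is injective on $\mathcal S$. By (\ref{limitQ}),
$$2s\ge\dim\mathcal S\ge2hk-(h-1)p=2k+(h-1)(2k-p).$$
This contradicts (\ref{cond}), and the claim is proved.
\end{proof}

\begin{Cor}\label{threshold}
Suppose that $k\ge1$ and $p\ge0$. Then the following are equivalent.
\begin{itemize}
\item[(i)] There are an integer $s$ and constants $C_{m,n}$ such that $\tau_{s,p}(A)\le C_{m,n}\,d_k(A)$ for all $m$, $n$ and all $A\in\DC^{m\times n}$.
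\item[(ii)] $p\ge2k$.
\end{itemize}
\end{Cor}
\begin{proof}
If $p\ge2k$, take $s=k$ and $C_{m,n}=1$, by Proposition \ref{easy}(i). If $p<2k$, then for each $s$ some $h$ satisfies (\ref{cond}). Fix this $h$, and let $\delta\to0$ in Theorem \ref{extra}.
\end{proof}

Let $0<p<2k\le s+1$, $\|A\|\le1$ and $d_k(A)\le\delta$. Theorem \ref{upper} bounds $\tau_{s,p}(A)$ with the exponent $1-(2k-p)/(s+1-p)$. Theorem \ref{extra} excludes every exponent above $1-1/h$, where $h=\lfloor2(s-k)/(2k-p)\rfloor+2$. The two losses in the exponent differ by a factor which tends to $2$ as $s\to\infty$. We have not closed this gap.

The next corollary applies to expansions of any length. Its open set contains invertible matrices, since these are dense.

\begin{Cor}\label{open}
Suppose that $k$, $h$, $s$ and $p$ are as in Theorem \ref{extra}, and $C>0$. Then there is a nonempty open set of matrices $A'\in\DC^{2hk\times2hk}$ for which no expansion has partial sums $S_q=\sum_{j\le q}\vx_j\vy_j^*$ satisfying both
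$$\|A'-S_s\|\le C\,d_k(A')\qquad\mbox{and}\qquad\|A'-S_{hk+p}\|\le C\,d_{hk}(A').$$
\end{Cor}
\begin{proof}
By Theorem \ref{extra} with a small $\delta$, there is $A$ of rank $hk$ with $\ltau_{s,p}(A)>Cd_k(A)$. Suppose that no neighborhood of $A$ has the stated property. Then both inequalities can be satisfied along a sequence $A'\to A$. Since $d_{hk}(A')\to0$, we have $S_{hk+p}\to A$. The matrices $S_s$ are bounded, so a subsequence converges to some $B$ with $\|A-B\|\le Cd_k(A)$. Passing to the limit in (\ref{rho}) gives $\rho(B)\le2s$ and $\rho(A-B)\le2(hk+p-s)$. This is a contradiction.
\end{proof}

Take $k=s=1$, $h=2$ and $p\le1$. On an open set of $4\times4$ matrices, an expansion whose first term is nearly optimal for rank one needs at least four terms to be nearly optimal for rank two. Hence the number $2k$ in Proposition \ref{easy}(ii) cannot be replaced, for all $k$, by $\lfloor\kappa k\rfloor$ with $1\le\kappa<2$. This remains so if we allow any length and any constant depending on the size. If only large $k$ are considered, the case $h=2$ excludes $\kappa<3/2$. We do not know the best factor in that setting.

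\section{Examples}

The first example shows a failure of the truncated SVD which another rank factorization repairs. The second shows one which no rank factorization repairs.

\begin{Exa}
For $\gamma>0$, the matrix
$$A=\begin{bmatrix}1+\gamma&\epsilon\\ \epsilon&1\end{bmatrix}$$
has the one-term truncated SVD $A_1=(1+\gamma)\vu\vu^*$, where $\vu=(1,\epsilon/\gamma)^\top$. Thus $\|A-A_1\|=\sqrt{1+2/\gamma^2}$, which is unbounded as $\gamma\to0$. On the other hand,
$$A=\begin{bmatrix}1+\gamma&\epsilon\\ \epsilon&0\end{bmatrix}+\begin{bmatrix}0&0\\ 0&1\end{bmatrix}$$
is a rank factorization with one-term error $1$. Its first term is the approximation of \cite{WDW23}; see \cite[Lemma 3]{CZ24} for the formula.
\end{Exa}

In general, for $k\le\rank A_{st}$, the approximation of \cite{WDW23} deletes the trailing $(m-k)\times(n-k)$ block of $A$, written in the singular bases of $A_{st}$. The leading block is invertible and the off-diagonal blocks are infinitesimal. So the deleted block is a Schur complement, of rank $\Rank(A)-k$. This approximation is therefore a truncated rank factorization, and its error is at least $\tau_k(A)$.

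\begin{Exa}
For $0<\eta<1$, consider
$$A(t)=\begin{bmatrix}
\eta\epsilon&\epsilon&0&\eta t^2&t^4&0\\
0&\eta\epsilon&\epsilon&0&\eta t^4&t^6\\
0&0&\eta\epsilon&0&0&\eta t^6\\
0&0&0&t\epsilon&0&0\\
0&0&0&0&t\epsilon&0\\
0&0&0&0&0&t\epsilon
\end{bmatrix}.$$
This is the rank three matrix (\ref{At}), where $T$ is the Jordan block of order three with eigenvalue $\eta$. The $(1,3)$ entry of $T^{-1}$ is $\eta^{-3}$, so the smallest singular value of $T$ is at most $\eta^3$. By Proposition \ref{dist}, $\lim_{t\to0}d_1(A(t))\le\eta^3$. The proof of Theorem \ref{lower}(ii) uses only that $T$ is upper triangular with diagonal entries of modulus $\eta$. Hence $\liminf_{t\to0}\tau_2(A(t))\ge\eta$.

Take $\eta=10^{-2}$ and $t$ sufficiently small. Then $A(t)$ is within $2\times10^{-6}$ of a rank one matrix. Yet, however $A(t)$ is written as a sum of three rank one matrices, each of the three has norm greater than $9\times10^{-3}$.
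\end{Exa}

\end{document}
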